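# A square-root law for the group action channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the group action channel, a signal is transformed by a random group element, projected, and observed in Gaussian noise of standard deviation $\sigma$. We ask how much the sample complexity at large noise can depend on the unknown distribution of the group element. We attach to each channel a degree $e$, the lowest at which the polynomial equations of the projected orbit determine a generic orbit locally. For every distribution with Zariski dense support, the local sample complexity lies between $\sigma^{2e}$ and $\sigma^{4e}$. Thus no such distribution can do better than the square root of the sample complexity of any other. Without projection, generic distributions attain $\sigma^{2e}$. They halve the moment order for abelian groups, up to rounding, and gain nothing for reflection groups. As an application, four moments determine a generic band-limited volume with enough shells in cryo-EM, for every unknown density of viewing rotations.

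**Index Terms.** Multi-reference alignment, cryo-EM, moment order cutoff, vanishing ideal.

## I. Introduction

We study the recovery of a signal $x\in\mathbb R^L$ from the *group action channel* of Abbe, Pereira and Singer [1],

$$Y_j=PG_jx+\sigma Z_j\in\mathbb R^K,\qquad j=1,\dots,N.\tag{I.1}$$

The matrix $P\in\mathbb R^{K\times L}$, the compact group $\Theta\subseteq O(L)$ and the noise level $\sigma$ are known. The $G_j$ follow an unknown distribution $\theta$ on $\Theta$, the $Z_j$ are standard Gaussian, and all are independent. At best one can recover the orbit $\Theta x$. At large noise this takes on the order of $\sigma^{2\bar d}$ samples, where the *moment order cutoff* $\bar d$ is the number of moments that identify the orbit [1], [2].

The cutoff depends on $\theta$, and our aim is to find out how strongly. Could a problem that needs a hundred moments under the uniform distribution need only two under another distribution of full support? For local recovery of a generic orbit the answer is no: it needs at least fifty, whatever the group and the projection.

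The dependence on $\theta$ was first observed in multi-reference alignment (MRA), where $\Theta$ consists of cyclic shifts and $P=I$. A generic signal needs three moments under the uniform distribution [3], [4], but only two under an aperiodic one [5]. Second-moment recovery under non-uniform distributions was later proved for the dihedral group [6] and for $SO(3)$ [7]. The general theory in [2], [8] describes the cutoff through invariant polynomials and assumes that $\theta$ is uniform. The only general comparison between distributions that we know of is that, when $P=I$, the uniform one is the hardest, because the observer can randomize the data. This sets no limit on the gain from non-uniformity, and it does not apply with a projection.

In cryo-electron microscopy (cryo-EM), $\Theta=SO(3)$ and $P$ is a tomographic projection. For uniform $\theta$, and under conditions on the radial shells, three moments determine a generic volume locally [8] and globally [9]. Non-uniform distributions from finite-dimensional families are studied in [10]. Our application covers all viewing densities at once.

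Several of our tools are known. The kernel of a moment matrix consists of the equations of the support; this is used for data analysis in [11], and with Gaussian noise in [12]. The ideal of a generic orbit encodes the rational invariants [13]. Blum-Smith and Derksen [14] use this ideal to bound the degrees of generators of the invariant field of a finite group, which is the closest algebraic precedent for our upper bound. Monomial methods for rational invariants of abelian groups appear in [15]. What is new here is that the equations of the orbit also limit what *any* nondegenerate distribution can reveal, so that they fix the exponent up to a sharp factor of two.

## II. The Main Result

Let $\mathcal P_n$ be the space of real polynomials on $\mathbb R^K$ of degree at most $n$, and put

$$\mu_{x,\theta}(p)=\mathbb E[p(PGx)],\qquad G\sim\theta .$$

Two pairs $(x,\theta)$ and $(\tilde x,\tilde\theta)$ *agree to order $n$* if these functionals coincide on $\mathcal P_n$, that is, if their first $n$ moment tensors are equal. We write $T_x$ for the tangent space of $\Theta x$ at $x$, and $u$ for the uniform distribution on $\Theta$. "Generic" means outside a set of Lebesgue measure zero, and $\min\emptyset=\infty$.

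**Definition II.1.** We use three cutoffs.

- The *global cutoff* $\bar d(x,\theta)$ is the least $n$ such that every pair $(\tilde x,\tilde\theta)$ agreeing with $(x,\theta)$ to order $n$ has $\tilde x\in\Theta x$.
- The *local cutoff* $\bar\ell(x,\theta)\le\bar d(x,\theta)$ is the least $n$ for which this holds for all $\tilde x$ in some neighborhood of $x$.
- The *infinitesimal cutoff* $\bar q(x,\theta)$ is the least $n$ such that, for every nonzero $v\perp T_x$ and every $\tilde\theta$, the derivative of $\mu_{x+hv,(1-h)\theta+h\tilde\theta}$ at $h=0$ is nonzero on $\mathcal P_n$.

The cutoffs $\bar d$ and $\bar q$ are those of the Chapman–Robbins and Cramér–Rao bounds in [1], with directions along the orbit excluded from $\bar q$.

We call $\theta$ *nondegenerate* if every polynomial in the entries of $g$ that vanishes $\theta$-almost surely vanishes on $\Theta$. For a finite group this means full support. For a connected group it includes every distribution with a density, however concentrated. The competing distribution $\tilde\theta$ is always arbitrary.

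**Definition II.2.** The *equations of degree $n$* of $x$ are

$$I_n(x)=\{p\in\mathcal P_n:\ p(Pgx)=0\text{ for all }g\in\Theta\}.$$

The *equation degree* $e(x)$ is the least $n$ such that every $\tilde x$ close enough to $x$ with $I_n(\tilde x)=I_n(x)$ lies in $\Theta x$.

This definition involves no distribution. Finally, for a neighborhood $\mathcal A$ of $(x,\theta)$, with the weak topology on distributions, the local minimax error is

$$\mathrm{MSE}_{\mathcal A}=\inf_{\widehat X}\ \sup_{(x',\theta')\in\mathcal A}\mathbb E_{x',\theta'}\Big[\min_{g\in\Theta}\|g\widehat X-x'\|^2\Big].$$

**Theorem II.3.** *For every channel (I.1) there is a set $\Omega\subseteq\mathbb R^L$ of full measure on which $e(x)$ has a constant value $e\in\{1,2,\dots,\infty\}$, and such that for every $x\in\Omega$ and every nondegenerate $\theta$,*

$$e\ \le\ \bar\ell(x,\theta)\ \le\ \bar q(x,\theta)\ \le\ 2e.\tag{II.1}$$

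*If $e<\infty$, the moments up to order $2e$ are compatible with only finitely many orbits. Moreover, for every sufficiently small neighborhood $\mathcal A$ of $(x,\theta)$ there are $c,C>0$ such that, for all $\sigma\ge1$ and $N\ge1$,*

$$c\min\Big\{1,\frac{\sigma^{2e}}N\Big\}\le \mathrm{MSE}_{\mathcal A}\le C\,\frac{\sigma^{2\bar q(x,\theta)}}N\le C\,\frac{\sigma^{4e}}N.\tag{II.2}$$

The set $\Omega$ does not depend on $\theta$, although the constants do. Let $N_\theta(\sigma)$ be the number of samples needed to bring the local minimax error below a fixed small level. For any two nondegenerate distributions, (II.2) gives the law in the title:

$$N_\theta(\sigma)\gtrsim\sqrt{N_{\theta'}(\sigma)}\qquad(\sigma\to\infty).$$

### A. Channels without projection

When $P=I$ we can identify both extremes. Call $\theta$ *invertible* if $\mathbb E[\pi(G)]$ is invertible for every irreducible representation $\pi$ of $\Theta$. This is the typical case: for any $\theta$, the mixture $(1-t)\theta+t\delta_I$ is invertible for all but countably many $t\in[0,1]$. One invertible and nondegenerate example is

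$$\theta_\varepsilon=(1-\varepsilon)\delta_I+\varepsilon u,\qquad 0<\varepsilon<1 .$$

Let $\gamma$ be the least $n$ such that the gradients of the invariant polynomials of degree at most $n$ span $T_x^\perp$ for generic $x$. This is the list recovery degree of [2].

**Theorem II.4.** *Let $P=I$ and let $\Theta$ be nontrivial.*

1. *For every $x$ and every nondegenerate $\theta$,*
$$e(x)\le\bar\ell(x,\theta)\le\bar\ell(x,u)\le2e(x).$$
2. *For generic $x$ we have $\bar\ell(x,u)=\gamma$, while $\bar\ell(x,\theta)=\bar q(x,\theta)=e$ for every invertible nondegenerate $\theta$.*
3. *For generic $x$ and all small enough $\varepsilon$, we have $\bar d(x,\theta_\varepsilon)=e$.*

So the degree of the invariants governs the hardest distribution, and the degree of the equations governs a typical one. In the typical case, (II.2) shows that the error has exact order $\sigma^{2e}/N$ once $N\ge\sigma^{2e}$. The next result shows that the bounds $\gamma/2\le e\le\gamma$ cannot be improved.

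**Theorem II.5.** *Let $P=I$ and let $\theta$ be nondegenerate.*

1. *If $\Theta$ is abelian and $\theta$ is invertible, then for every $x$ not fixed by $\Theta$,*
$$\bar\ell(x,\theta)=\max\{2,\lceil\bar\ell(x,u)/2\rceil\}.$$
2. *If $\Theta$ is a finite reflection group whose basic invariants have largest degree $D$, then $\bar\ell(x,\theta)=\bar d(x,\theta)=D$ for generic $x$.*
3. *Every pair of integers $(e,\gamma)$ with $2\le e\le\gamma\le2e$ occurs for a finite subgroup of $O(4)$.*

### B. The global cutoff

By (II.1), the lower bound $\bar d\ge e$ holds for every nondegenerate distribution. The factor-two comparison for $\bar d$ can fail between distant distributions (Example 3). It does hold under perturbation, for every signal.

**Proposition II.6.** *In any channel, let $x$ be arbitrary and $\theta_0$ nondegenerate, with $\bar d(x,\theta_0)<\infty$. Then $\bar d(x,\theta)\ge\bar d(x,\theta_0)/2$ for every $\theta$ in a neighborhood of $\theta_0$.*

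Global upper bounds follow when the equations determine the signal globally. Consider the shell model of cryo-EM [2]. The signal is a map $F:S^2\to\mathbb R^R$ whose $R$ coordinates are combinations of spherical harmonics of degree at most $B$. It encodes the Fourier transform of a real volume on $R$ shells, through the sum of its real and imaginary parts. The group $SO(3)$ rotates $F$, and $P$ restricts it to the equator.

**Theorem II.7.** *Let $B\ge2$ and $R\ge3B$. Then $e\le2$. For generic $F$ and every nondegenerate $\theta$, any pair $(\tilde F,\tilde\theta)$ that agrees with $(F,\theta)$ to order four has $\tilde F=F\circ\phi$ for some $\phi\in O(3)$.*

The local error is therefore $O(\sigma^8/N)$ for every viewing density, including one supported near a single preferred orientation. The uniform distribution needs three moments [2]. We do not know whether three suffice for every $\theta$.

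### C. Prior knowledge

The law is specific to an unknown distribution. If $P=I$ and an invertible $\theta$ is known, the first moment $\mathbb E[G]x$ already determines $x$. With a projection, even knowing that $\theta$ is uniform can lower the cutoff exponentially (Example 4).

Nondegeneracy is also needed. If $P=I$ and $\theta$ is a point mass, then $Gx$ has zero variance and $\bar d\le2$ for any group.

### D. Examples

*1)* Let $SO(2)$ shift a real trigonometric polynomial whose only frequencies are $\pm(s-1)$ and $\pm s$, with $s\ge2$. These are the hardest signals in [3]. The first invariant that detects the relative phase is $z_{s-1}^{\,s}\bar z_s^{\,s-1}$, so $\bar\ell(x,u)=2s-1$. By Theorem II.5, an invertible nondegenerate distribution lowers the cutoff to exactly $s$. The drop from three to two in MRA is the smallest case of this halving.

*2)* Let all permutations act on $\mathbb R^L$. This is a reflection group with $D=L$. Generic recovery needs order $\sigma^{2L}$ samples under every unknown distribution of full support, even one that leaves 99% of the observations unpermuted.

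*3)* Let $\Theta$ change the signs of an even number of coordinates of $\mathbb R^L$, with $L\ge2$. The invariants are generated by the $x_i^2$ and by $x_1\cdots x_L$. For generic $x$ we get $e=\gamma=2$ and $\bar d(x,u)=L$, whereas $\bar d(x,\theta_\varepsilon)=2$ for small $\varepsilon$.

*4)* Let $SO(2)^k$ rotate the coordinates of $z\in\mathbb C^k$, so that an orbit is given by the radii $r_j=|z_j|$, which we take positive. Let

$$Pz=(y_0,y_1,\dots,y_k)=\Big(k^{-1/2}\sum_j\operatorname{Im}z_j,\ \operatorname{Re}z_1,\dots,\operatorname{Re}z_k\Big).$$

If $\theta$ is known to be uniform, two moments suffice, since $\mathbb E[y_j^2]=r_j^2/2$.

Over an open set of points $(y_1,\dots,y_k)$, the projected orbit contains $2^k$ distinct values of $y_0$. Hence $I_n(z)=0$ for $n<2^k$. In degree $2^k$ there is the equation

$$\prod_{\tau\in\{\pm1\}^k}\Big(\sqrt k\,y_0-\sum_j\tau_j\sqrt{r_j^2-y_j^2}\Big)=0,$$

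whose left side is a polynomial. If the projected orbit of $\tilde z$ satisfies it, setting $y_1=\dots=y_k=0$ shows that each signed sum of the $\tilde r_j$ is a signed sum of the $r_j$. This leaves finitely many choices of $\tilde r$. So $e=2^k$, and an observer who does not know that $\theta$ is uniform needs at least $2^k$ moments.

## III. Proof Techniques

Section III-A shows that a small change of the signal that preserves $I_n$ can be hidden from the first $n$ moments by reweighting $\theta$. Section III-B shows that a change that moves $I_n$ is detected at order $2n$, through the expectation of a square. Section III-C turns these facts into bounds on the error, and Section III-D completes the proof of Theorem II.3. The last two subsections treat $P=I$ and cryo-EM.

Fix an inner product on each $\mathcal P_n$. For nondegenerate $\theta$,

$$I_n(x)=\{p\in\mathcal P_n:\mu_{x,\theta}(p^2)=0\}.\tag{III.1}$$

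We use two consequences of this.

- **(A)** Let $\mathcal Q$ be a complement of $I_n(x)$ in $\mathcal P_n$. The form $(p,w)\mapsto\mu_{x,\theta}(pw)$ is positive definite on $\mathcal Q$. So every linear functional on $\mathcal P_n$ that vanishes on $I_n(x)$ equals $p\mapsto\mu_{x,\theta}(pw)$ for a unique $w\in\mathcal Q$.
- **(B)** If $(\tilde x,\tilde\theta)$ agrees with $(x,\theta)$ to order $2n$, then $I_n(\tilde x)\subseteq I_n(x)$.

### A. Reweighting the distribution

**Lemma III.1.** *Fix $x$, $n$ and a nondegenerate $\theta$. If $\tilde x$ is close enough to $x$ and $I_n(\tilde x)=I_n(x)$, there is a distribution $\tilde\theta$ such that $(\tilde x,\tilde\theta)$ agrees with $(x,\theta)$ to order $n$, and*

$$\|d\tilde\theta/d\theta-1\|_\infty=O(\|\tilde x-x\|).$$

*In particular, $\bar\ell(x,\theta)\ge e(x)$ for every $x$.*

*Proof.* Take $\mathcal Q$ as in (A). By continuity, the form $\mu_{\tilde x,\theta}(pw)$ is uniformly positive definite on $\mathcal Q$ for $\tilde x$ near $x$. So there is $w\in\mathcal Q$, of norm $O(\|\tilde x-x\|)$, with

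$$\mu_{\tilde x,\theta}(pw)=\mu_{x,\theta}(p)-\mu_{\tilde x,\theta}(p)\tag{III.2}$$

for all $p\in\mathcal Q$. Both sides vanish on $I_n(\tilde x)=I_n(x)$, so (III.2) holds on all of $\mathcal P_n$.

Put $d\tilde\theta(g)=(1+w(Pg\tilde x))\,d\theta(g)$. This measure is positive when $\tilde x$ is near $x$. Equation (III.2) says that $\mu_{\tilde x,\tilde\theta}=\mu_{x,\theta}$ on $\mathcal P_n$, and $p=1$ shows that the total mass is one. ∎

*Proof of Proposition II.6.* Let $n=\lfloor(\bar d(x,\theta_0)-1)/2\rfloor$. Some pair $(\tilde x,\tilde\theta_0)$ with $\tilde x\notin\Theta x$ agrees with $(x,\theta_0)$ to order $2n$. By (A), there is $w\in\mathcal Q$ with

$$\mu_{x,\theta}(p)=\mu_{x,\theta_0}(p(1+w)),\qquad p\in\mathcal P_n,$$

and $w\to0$ as $\theta\to\theta_0$. For $\theta$ near $\theta_0$, the measure $d\tilde\theta=(1+w(Pg\tilde x))\,d\tilde\theta_0$ is therefore positive. Since $p(1+w)\in\mathcal P_{2n}$,

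$$\mu_{\tilde x,\tilde\theta}(p)=\mu_{\tilde x,\tilde\theta_0}(p(1+w))=\mu_{x,\theta_0}(p(1+w))=\mu_{x,\theta}(p).$$

Hence $\bar d(x,\theta)\ge n+1\ge\bar d(x,\theta_0)/2$. ∎

### B. How the equations move with the signal

For a polynomial $p$ and $v\in\mathbb R^L$, write $\partial_vp(g)=\langle\nabla p(Pgx),Pgv\rangle$. Define

$$\begin{aligned}U_n(x)&=\{v:\ \partial_vp\equiv0\text{ on }\Theta\text{ for all }p\in I_n(x)\},\\ V_n(x,\theta)&=\{v:\ \mathbb E[\partial_vp(G)]=0\text{ for all }p\in I_n(x)\}.\end{aligned}$$

Since $I_n$ is constant on orbits, $T_x\subseteq U_n(x)\subseteq V_n(x,\theta)$.

**Lemma III.2.** *For nondegenerate $\theta$, we have $\bar q(x,\theta)\le n$ if and only if $V_n(x,\theta)=T_x$.*

*Proof.* The derivative in Definition II.1 is

$$p\mapsto\mathbb E[\partial_vp(G)]+\mu_{x,\tilde\theta}(p)-\mu_{x,\theta}(p).$$

If it vanishes on $\mathcal P_n$, restricting to $I_n(x)$ gives $v\in V_n(x,\theta)$.

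Conversely, suppose $V_n(x,\theta)$ contains a nonzero $v\perp T_x$. By (A), there is $w$ with $\mathbb E[\partial_vp(G)]=-\mu_{x,\theta}(pw)$ on $\mathcal P_n$. Taking $p=1$ gives $\mu_{x,\theta}(w)=0$. After scaling $v$ down, $d\tilde\theta=(1+w(Pgx))\,d\theta$ is a probability distribution, and the derivative vanishes. ∎

Let $H_n(x)$ be the symmetric operator on $\mathcal P_n$ that represents the form $\mu_{x,u}(pw)$. It is polynomial in $x$, and its kernel is $I_n(x)$. Let $D_n$ be the nonempty Zariski open set where $\dim I_n(x)$ takes its least value $k$. On $D_n$, the characteristic polynomial of $H_n(x)$ is $t^k\chi_x(t)$ with $\chi_x(0)\ne0$. The orthogonal projection onto $I_n(x)$ is

$$\Pi_n(x)=\chi_x(H_n(x))/\chi_x(0),$$

so it is a rational map with no poles on $D_n$.

**Lemma III.3.** *Let $x\in D_n$. The differential of $\Pi_n$ at $x$ has kernel $U_n(x)$. For every nondegenerate $\theta$,*

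$$V_{2n}(x,\theta)\subseteq U_n(x)\subseteq V_n(x,\theta).\tag{III.3}$$

*Proof.* Write $\Pi=\Pi_n(x)$, and let $\dot\Pi$ be the derivative in the direction $v$. For $p\in I_n(x)$, the polynomial $\Pi_n(x+tv)p$ vanishes at $Pg(x+tv)$. Differentiating at $t=0$ gives

$$(\dot\Pi p)(Pgx)=-\partial_vp(g).\tag{III.4}$$

Thus $\dot\Pi=0$ implies $v\in U_n(x)$. Conversely, if $v\in U_n(x)$, then $\dot\Pi$ maps $I_n(x)$ into itself, so $\dot\Pi\Pi=\Pi\dot\Pi\Pi$. Differentiating $\Pi^2=\Pi$ gives $\dot\Pi=\dot\Pi\Pi+\Pi\dot\Pi$, and hence $\Pi\dot\Pi\Pi=0$. So $\dot\Pi\Pi$ and its transpose $\Pi\dot\Pi$ both vanish, and $\dot\Pi=0$.

Now let $v\in V_{2n}(x,\theta)$ and $p\in I_n(x)$. The product $p\cdot\dot\Pi p$ lies in $I_{2n}(x)$. By the product rule and (III.4),

$$0=\mathbb E\big[\partial_v(p\cdot\dot\Pi p)(G)\big]=-\mathbb E\big[(\partial_vp(G))^2\big].$$

Since $\partial_vp$ is a polynomial in $g$ and $\theta$ is nondegenerate, $\partial_vp\equiv0$. ∎

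By (III.3), the law holds for each direction separately. A direction that one nondegenerate distribution detects at order $n$ is detected by all of them at order $2n$.

Let $r_n$ be the largest rank of $d\Pi_n$ on $D_n$, and let $m$ be the largest dimension of an orbit. Both are attained on a nonempty, $\Theta$-invariant, Zariski open set $\Omega_n\subseteq D_n$.

**Lemma III.4.** *On $\bigcap_n\Omega_n$, the equation degree is the constant $e=\min\{n:L-r_n=m\}$. For $x$ in this set:*

1. *if $n\ge e$, then $U_n(x)=T_x$;*
2. *if $n<e$, there is a smooth curve $x_t$ with $x_0=x$, with $I_n(x_t)=I_n(x)$, and with $\operatorname{dist}(x_t,\Theta x)=|t|+o(t)$.*

*Proof.* By the constant rank theorem, the fiber of $\Pi_n$ through $x$ is, near $x$, a manifold of dimension $L-r_n$ with tangent space $U_n(x)$. It contains the orbit, which is a compact submanifold of dimension $m$.

If the dimensions are equal, the fiber and the orbit coincide near $x$. Otherwise, take a curve in the fiber whose initial velocity is a unit vector orthogonal to $T_x$. ∎

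### C. From cutoffs to the mean square error

Throughout this subsection, $x\in\bigcap_n\Omega_n$ and $\theta$ is nondegenerate.

**Lemma III.5.** *If $q=\bar q(x,\theta)<\infty$, then $\bar\ell(x,\theta)\le q$. Moreover, $\mathrm{MSE}_{\mathcal A}\le C\sigma^{2q}/N$ for small $\mathcal A$ and $\sigma\ge1$.*

*Proof.* For $z$ near $x$ and a functional $\mu$ on $\mathcal P_q$, let $\Psi(z,\mu)=\mu\circ\Pi_q(z)$. This map is 1-Lipschitz in $\mu$, and $\Psi(z,\mu_{z,\theta'})=0$ for every distribution $\theta'$.

By (III.4) and Lemma III.2, the derivative of $\Psi$ in $z$ at $(x,\mu_{x,\theta})$ is injective on $T_x^\perp$. Since this derivative is continuous, there are $\kappa>0$ and a closed ball $S$ around $x$ in $x+T_x^\perp$ such that

$$\|\Psi(z,\mu)-\Psi(z',\mu)\|\ge\kappa\|z-z'\|\tag{III.5}$$

for all $z,z'\in S$ and all $\mu$ near $\mu_{x,\theta}$.

The orbit of any $x'$ near $x$ meets $S$. Indeed, if $z$ is its closest point to $x$, then $x$ is a closest point of $\Theta x$ to $z$, so $z-x\perp T_x$. If in addition $(x',\theta')$ agrees with $(x,\theta)$ to order $q$, then $\Psi(z,\mu_{x,\theta})=0=\Psi(x,\mu_{x,\theta})$, and (III.5) gives $z=x$. This proves $\bar\ell\le q$.

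For the error bound we use the usual Hermite estimator (see [16]),

$$\hat\mu(p)=\frac1N\sum_{j=1}^N\big(\exp(-\sigma^2\Delta/2)\,p\big)(Y_j),\qquad p\in\mathcal P_q,$$

where $\Delta$ is the Laplacian. It is unbiased for $\mu'=\mu_{x',\theta'}$. Each summand is a polynomial of degree at most $q$ in $(Y_j,\sigma)$, so $\mathbb E\|\hat\mu-\mu'\|^2=O(\sigma^{2q}/N)$, uniformly for bounded $x'$.

Let $\widehat X$ be a measurable minimizer of $\|\Psi(\cdot,\hat\mu)\|$ on $S$. For $(x',\theta')\in\mathcal A$ and $z\in S\cap\Theta x'$,

$$\begin{aligned}\kappa\|\widehat X-z\|&\le\|\Psi(\widehat X,\mu')\|\le\|\Psi(\widehat X,\hat\mu)\|+\|\hat\mu-\mu'\|\\&\le\|\Psi(z,\hat\mu)\|+\|\hat\mu-\mu'\|\le2\|\hat\mu-\mu'\|.\end{aligned}$$

Squaring and taking expectations finishes the proof. ∎

**Lemma III.6.** *If $e<\infty$, the lower bound in (II.2) holds for every neighborhood $\mathcal A$.*

*Proof.* Take the curve $x_t$ of Lemma III.4 with $n=e-1$, and the corresponding distributions $\theta_t$ of Lemma III.1. Then $(x_t,\theta_t)\in\mathcal A$ for small $t>0$. We expand the divergence as in [1], [3].

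Put $b=\mathbb E[PGx]$ and $a_t=PG_tx_t-b$, where $G_t\sim\theta_t$. These random vectors are bounded by a constant $\rho$. The tensors

$$\Delta_k=\mathbb E[a_t^{\otimes k}]-\mathbb E[a_0^{\otimes k}]$$

vanish for $k<e$. Since $\|x_t-x\|$ and $\|d\theta_t/d\theta-1\|_\infty$ are $O(t)$, we also have $\|\Delta_k\|\le tC_1^k$ for all $k\ge1$.

Let $f_t$ be the density of $a_t/\sigma+Z$, and let $\varphi$ be the standard Gaussian density. As $a_0$ is centered and $\sigma\ge1$, Jensen's inequality gives $f_0\ge\exp(-\rho^2/2)\varphi$. The identity $\int\varphi(y-a)\varphi(y-a')/\varphi(y)\,dy=\exp\langle a,a'\rangle$ then yields

$$\chi^2(f_t\|f_0)\le\exp(\rho^2/2)\sum_{k\ge e}\frac{\|\Delta_k\|^2}{k!\,\sigma^{2k}}\le\frac{C_2t^2}{\sigma^{2e}}.$$

Choose $t^2=c_0\min\{1,\sigma^{2e}/N\}$ with $c_0$ small. The divergence for $N$ samples, $(1+\chi^2)^N-1$, is at most $1$, so the total variation distance is at most $1/2$. The two orbits are at distance at least $t/2$. Le Cam's two-point inequality [17] gives $\mathrm{MSE}_{\mathcal A}\ge c_1t^2$. ∎

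### D. Completing the proof of Theorem II.3

Let $x\in\bigcap_n\Omega_n$. Lemma III.1 gives $e\le\bar\ell$, and Lemma III.5 gives $\bar\ell\le\bar q$. If $e<\infty$, Lemmas III.3 and III.4 give $V_{2e}(x,\theta)\subseteq U_e(x)=T_x$, so $\bar q\le2e$ by Lemma III.2. This proves (II.1). The bounds (II.2) are Lemmas III.5 and III.6.

It remains to prove finiteness. Suppose $(\tilde x,\tilde\theta)$ agrees with $(x,\theta)$ to order $2e$. By (B) and the minimality of $\dim I_e(x)$, the signal $\tilde x$ lies in the fiber $\mathcal F\subseteq D_e$ of $\Pi_e$ through $x$.

Let $E=D_e\setminus\Omega_e$, so that $\dim E<L=r_e+m$. Call a value of $\Pi_e$ *bad* if it is attained at a point of rank less than $r_e$, or if its fiber meets $E$ in dimension at least $m$. By the semialgebraic Sard and fiber dimension theorems [18], the bad values form a set of dimension less than $r_e$. Their preimage in $\Omega_e$ has dimension less than $L$. We define $\Omega$ by removing this preimage from $\bigcap_n\Omega_n$.

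For $x\in\Omega$, the fiber $\mathcal F$ is a manifold of pure dimension $m$, and $\mathcal F\cap\Omega_e$ is dense in it. Each orbit in $\mathcal F\cap\Omega_e$ is compact and has dimension $m$, so it is open and closed in $\mathcal F$. A semialgebraic set has finitely many connected components, so there are finitely many such orbits. Their union is closed and dense, and hence equals $\mathcal F$. ∎

### E. Proofs for channels without projection

Let $P=I$. We need three observations.

- **(C)** If $(\tilde x,\tilde\theta)$ and $(x,\theta)$ agree to order $n$, then all invariants of degree at most $n$ take the same values at $\tilde x$ and $x$. By averaging over $\Theta$, this last condition is equivalent to the agreement of $(\tilde x,u)$ and $(x,u)$ to order $n$.
- **(D)** Let $\theta$ be invertible, and let $f$ be a polynomial function on $\Theta$ with $\mathbb E[f(hG)]=0$ for all $h\in\Theta$. Then $f=0$. Indeed, the right translates of $f$ span a finite-dimensional representation, on which averaging against $\theta$ is invertible.
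- **(E)** If $x$ is not fixed by $\Theta$, then $e(x)\ge2$. Write $x=x_0+x_1$, where $x_0$ is the uniform average of the orbit. For all $t\ne0$, the orbit of $x_0+tx_1$ has affine hull $x_0+\operatorname{span}\Theta x_1$. So $I_1$ stays fixed while the norm varies with $t$.

*Proof of Theorem II.4.* 1) The first inequality is Lemma III.1, and the second follows from (C). If a pair with signal $\tilde x$ agrees with $(x,u)$ to order $2n$, then so does $(\tilde x,u)$. Applying (III.1) to both signals gives $I_n(\tilde x)=I_n(x)$. Taking $n=e(x)$ proves the third inequality.

2) The equality $\bar\ell(x,u)=\gamma$ follows from (C) and the constant rank theorem, as in [2].

Now let $\theta$ be invertible, $v\in V_n(x,\theta)$ and $p\in I_n(x)$. For each $h\in\Theta$ we have $p\circ h\in I_n(x)$ and $\partial_v(p\circ h)(g)=\partial_vp(hg)$. By (D), $\partial_vp\equiv0$. Hence $V_n(x,\theta)=U_n(x)$, and Lemmas III.2 and III.4 give $\bar q\le e$. Equality follows from (II.1).

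3) Suppose $(\tilde x,\tilde\theta)$ agrees with $(x,\theta_\varepsilon)$ to order $e$. If $p\in I_e(\tilde x)$, then $\mathbb E[p(hGx)]=0$ for all $h$, so $p\in I_e(x)$ by (D). Since $x\in D_e$, it follows that $I_e(\tilde x)=I_e(x)$. By (E) we have $e\ge2$, so

$$\mathbb E\|\tilde G\tilde x-x\|^2=\mathbb E\|Gx-x\|^2\le4\varepsilon\|x\|^2,\qquad \tilde G\sim\tilde\theta .$$

For small $\varepsilon$, some point of $\Theta\tilde x$ therefore lies in the neighborhood of Definition II.2, and $\tilde x\in\Theta x$. The reverse inequality $\bar d\ge e$ follows from (II.1). ∎

*Proof of Theorem II.5.* 1) The lower bound follows from Theorem II.4(1) and (E). For the upper bound, let $n\ge2$ and suppose $(\tilde x,\tilde\theta)$ agrees with $(x,\theta)$ to order $n$. By (C), it suffices to show that all invariants of degree at most $2n$ agree at $x$ and $\tilde x$.

Choose complex linear coordinates $z_1,\dots,z_L$ that diagonalize $\Theta$. Each $|z_j|^2$ is invariant, so $|z_j(\tilde x)|=|z_j(x)|$. The invariants are spanned by invariant monomials. Such a monomial of degree at most $2n$ can be written as $a\bar b$, where $a$ and $b$ are monomials of degree at most $n$ in the $z_j,\bar z_j$ that transform by the same character $\chi$.

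If $a\bar b$ vanishes at $x$, it vanishes at $\tilde x$, because the moduli agree. Otherwise we use

$$\mathbb E[\chi(\tilde G)]\,a(\tilde x)=\mathbb E[\chi(G)]\,a(x)\ne0,\qquad \mathbb E[\chi(\tilde G)]\,b(\tilde x)=\mathbb E[\chi(G)]\,b(x)\ne0 .$$

Dividing, $a/b$ has the same value at both signals, and so does $a\bar b=|b|^2\,a/b$.

2) By Chevalley's theorem [19], the invariant ring is generated by algebraically independent forms $f_1,\dots,f_L$, say with $\deg f_L=D$. The polynomial ring is free over it, with a homogeneous basis $h_1,\dots,h_{|\Theta|}$. Invariants separate orbits, so $\bar d\le D$.

Write $p\in\mathcal P_{D-1}$ as $\sum_ia_i(f_1,\dots,f_L)h_i$. By homogeneity and freeness, no $a_i$ involves $f_L$. If $x$ has trivial stabilizer, the $h_i$ span the functions on the $|\Theta|$ points of its orbit, so they are linearly independent there. Thus $p\in I_{D-1}(x)$ exactly when every $a_i(f_1(x),\dots,f_{L-1}(x))$ is zero.

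It follows that, near a generic $x$, the space $I_{D-1}$ is constant along the curve on which $f_1,\dots,f_{L-1}$ are constant. Hence $D\le e\le\bar\ell\le\bar d\le D$.

3) Given $2\le a\le b\le2a$, let the dihedral group of order $2a$ act on one plane and the rotation group of order $b$ on another. For a product distribution, $\bar\ell$ is the larger of the two local cutoffs: marginals give the upper bound, and perturbing one factor gives the lower bound.

The first factor has cutoff $a$ by part 2. The second has cutoff $b$ under $u$, since its invariants are generated by $|z|^2$, $\operatorname{Re}z^b$ and $\operatorname{Im}z^b$. Under an invertible nondegenerate distribution its cutoff is $\max\{2,\lceil b/2\rceil\}\le a$. Products of invertible distributions are invertible, so Theorem II.4(2) gives $(e,\gamma)=(a,b)$. ∎

### F. Proof for cryo-EM

**Lemma III.7.** *Let $b\ge1$ and $R\ge3b$. A generic real $R$-tuple $f$ of forms of degree $b$ in $\omega=(\omega_1,\omega_2,\omega_3)$ has these properties:*

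1. *the products $f_if_j$ span all forms of degree $2b$;*
2. *$f$ embeds the complex projective plane $\mathbb P^2$ in $\mathbb P^{R-1}$;*
3. *the image is the common zero set of the quadrics that contain it.*

*Proof.* First take the $3b$ monomials $\omega_1^i\omega_2^j\omega_3^k$ of degree $b$ with $ijk=0$, and call the corresponding coordinates $y_{i,j,k}$. Set any remaining forms to zero. Their coordinates are cut out by the quadrics that they divide.

A monomial of degree $2b$ with $i\ge j,k$ factors as $(\omega_1^{b-j}\omega_2^j)(\omega_1^{b-k}\omega_3^k)$. By symmetry, this proves 1.

The relations $y_{i,j,0}^2=y_{i+1,j-1,0}\,y_{i-1,j+1,0}$ and their permutations show that one of $y_{b,0,0},y_{0,b,0},y_{0,0,b}$ is nonzero at every common projective zero of the quadrics. On the chart $y_{b,0,0}=1$, put $s=y_{b-1,1,0}$ and $t=y_{b-1,0,1}$. Consider the relations

$$y_{b,0,0}\,y_{b-j-1,j+1,0}=y_{b-1,1,0}\,y_{b-j,j,0},\qquad y_{b,0,0}\,y_{0,j,b-j}=y_{b-j,j,0}\,y_{j,0,b-j},$$

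together with the first one with the last two indices exchanged. They generate the equations $y_{i,j,k}=s^jt^k$. The other two charts are alike. This proves 2, and shows that the quadrics generate the ideal sheaf of the image.

Properties 1 and 2 are Zariski open in $f$. Where they hold, the images form a flat family and their quadrics form a vector bundle. The ideal sheaf of the family, modulo the subsheaf generated by these quadrics, is coherent and restricts to zero over the monomial tuple. By Nakayama's lemma its support misses that fiber. Since projective space is proper, the support projects to a proper closed set of tuples. Generic real tuples avoid this set. ∎

*Proof of Theorem II.7.* Take $F\in D_2$. By (B), agreement to order four gives $I_2(\tilde F)=I_2(F)$. We show that for generic $F$ this equality forces $\tilde F=F\circ\phi$ with $\phi\in O(3)$. Such signals form at most two $SO(3)$-orbits, so $e\le2$ follows as well.

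The even and odd parts $F_0,F_1$ of $F$ are restrictions of unique tuples of forms of degrees $b_0,b_1$. Here $\{b_0,b_1\}=\{B-1,B\}$ and $b_0$ is even. We assume both tuples satisfy Lemma III.7.

The half-sum and half-difference of an image at two antipodal points of the equator are linear functions of the image. As the rotation varies, they trace out $\{(F_0(\omega),F_1(\omega)):\omega\in S^2\}$. Therefore $(F_0,F_1)$ and $(\tilde F_0,\tilde F_1)$ satisfy the same polynomial relations of degree at most two on $S^2$.

Fix $i\in\{0,1\}$ and write $f=F_i$, $\tilde f=\tilde F_i$ and $b=b_i$. The two tuples have the same homogeneous quadratic relations. By property 1, the products of the entries of $\tilde f$ span a space of dimension greater than one, so $\tilde f$ defines a nonconstant rational map. By property 3, its image lies in $f(\mathbb P^2)$.

By property 2, $f^{-1}\circ\tilde f$ is a nonconstant rational self-map of $\mathbb P^2$ defined over $\mathbb R$. It is given by a triple $\phi$ of coprime real forms of some degree $k\ge1$. The entries of $f\circ\phi$ have finitely many common projective zeros, so they are coprime too. Hence $\tilde f=c\cdot(f\circ\phi)$ for a form $c$ of degree $b-bk$. This forces $k=1$ and $c$ constant.

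By property 1, some quadratic form $Q$ has $Q(f(\omega))=\|\omega\|^{2b}$. The relation $Q=1$ on $S^2$ passes to $\tilde f$, so $c^2\|\phi\omega\|^{2b}=1$ there. After rescaling $\phi$, we obtain

$$\tilde F_i=\pm F_i\circ\phi_i,\qquad\phi_i\in O(3).$$

For $i=1$ the sign can be absorbed in $\phi_1$. For $i=0$, let $f_1\neq0$ be an entry of $F_0$. The form $\|\omega\|^{b_0}f_1$ equals $Q'(F_0)$ for a quadratic form $Q'$. The relation $Q'(y)=y_1$ holds for $F_0$ on $S^2$ and fails for $-F_0\circ\phi_0$, so the sign is $+$.

Finally, by property 1, every quadratic form $h(\omega)$ coincides on $S^2$ both with a quadratic form in $F_0$ and with one in $F_1$. The resulting relation passes to $\tilde F$ and gives $h\circ\phi_0=h\circ\phi_1$ for all $h$. Hence $\phi_0=\pm\phi_1$. As $F_0$ is even, $\tilde F=F\circ\phi_1$. ∎
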